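# A SHORT PROOF OF THE TRAUB–WOŹNIAKOWSKI THEOREM ON CONVERGENCE AND COMPLEXITY OF NEWTON ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Traub and Woźniakowski found optimal conditions for convergence and for good complexity of Newton iteration near a simple zero of a Banach space operator with Lipschitz derivative, and showed that the first condition leaves the complexity unbounded. We give a shorter proof, in which a double-angle formula replaces their estimates near the boundary of the ball of convergence. It also yields the exact worst-case number of steps in that ball.

## 1. INTRODUCTION

How close to a zero must Newton iteration start in order to converge, and how many steps can it then take? Let $\alpha$ be a simple zero of $F$, and let $2A_2$ be the Lipschitz constant of $F'(\alpha)^{-1}F'$ on the ball of radius $\Gamma$ about $\alpha$. Write $\lg$ for $\log_2$. The main result of Traub and Woźniakowski [77], cited below as TW, has three parts.

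(i) If $A_2\Gamma<1/3$, the iteration converges quadratically from every point of the ball. The constant $1/3$ is optimal.

(ii) For a suitable $F$ and suitable starting points, the number of steps needed to reduce the error by a fixed factor grows logarithmically to infinity as $A_2\Gamma$ rises to $1/3$.

(iii) If $A_2\Gamma\le 1/4$, then $\lceil\lg(1+t)\rceil$ steps reduce the error by the factor $2^{-t}$, for every $t\ge1$. The constant $1/4$ is optimal. (On the rounding, see Remark 3.2.)

The convergence condition in (i) is also due to Rheinboldt [78], and was generalized by Wang [00] and Ferreira [11]. Parts (i) and (iii) already have short proofs. Ours are compact forms of these, and we claim no new idea for them. The laborious part is (ii), for which we know only the proof in TW. It introduces a majorizing sequence, bounds it below by a perturbation induction and above by a separate argument, and ends with estimates that differ by a factor of four.

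Our simplification is to remove all of these steps by measuring the error $e$ with the number $\theta\ge0$ for which

$$A_2e=\frac1{1+2\cosh\theta}.$$

*A Newton step at least doubles $\theta$, and on the example of TW it doubles $\theta$ exactly.* The boundary $A_2e=1/3$ is the point $\theta=0$, and counting steps amounts to taking a logarithm.

Section 2 proves (i), and Section 3 proves (ii) and (iii). Beyond elementary calculus in Banach spaces, we use only that an operator at distance less than one from the identity has a bounded inverse. We close with a quadratic system on $\mathbb R^3$, with the $\ell^1$ norm, which proves Conjecture 3.2 of TW. It is not needed for (i)–(iii).

## 2. CONVERGENCE OF THE ITERATION

Let $F:D\subset B_1\to B_2$, where $B_1,B_2$ are real or complex Banach spaces. Assume that $F(\alpha)=0$, that $F'(\alpha)$ has a bounded inverse, and that $F'$ exists and is Lipschitz on $J=\{x:\|x-\alpha\|\le\Gamma\}\subset D$. Put

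$$A_2=\sup_{x\ne y\in J}\frac{\|F'(\alpha)^{-1}\{F'(x)-F'(y)\}\|}{2\|x-y\|}.$$

For $x_0\in J$ write

$$x_{i+1}=x_i-F'(x_i)^{-1}F(x_i),\qquad e_i=\|x_i-\alpha\|,\qquad \rho_i=A_2e_i .$$

These assumptions are in force throughout. We suppose $\rho_0>0$, since otherwise $x_1=\alpha$. As $\rho_0\le A_2\Gamma$, any upper bound required of $\rho_0$ follows from the same bound on $A_2\Gamma$.

**Theorem 2.1**

Let $0<q<1$ and $\rho_0\le q/(1+2q)$. Then all the iterates exist, lie in $J$, and converge to $\alpha$, with

$$e_{i+1}\le\frac{A_2e_i^2}{1-2A_2e_i}\le qe_i. \tag{2.1}$$

If $F''(\alpha)$ exists, then also

$$x_{i+1}-\alpha=\tfrac12F'(\alpha)^{-1}F''(\alpha)(x_i-\alpha)^2+o(e_i^2). \tag{2.2}$$

**Proof**

Replacing $F$ by $F'(\alpha)^{-1}F(\alpha+\cdot)$, we may take $\alpha=0$ and $F'(0)=I$. Suppose $e_i\le e_0$. Then $\|I-F'(x_i)\|\le2A_2e_i<1$, so $x_{i+1}$ exists. Its defining equation $F'(x_i)x_{i+1}=F'(x_i)x_i-F(x_i)$ can be written

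$$x_{i+1}=\int_0^1\{F'(x_i)-F'(sx_i)\}x_i\,ds+\{I-F'(x_i)\}x_{i+1}. \tag{2.3}$$

Taking norms gives $e_{i+1}\le A_2e_i^2+2A_2e_ie_{i+1}$. This is (2.1), because $\rho_i/(1-2\rho_i)\le q$. In particular $e_{i+1}\le e_0$, so the argument repeats and $e_i\to0$.

If $F''(0)$ exists, the first bracket in (2.3) is $(1-s)F''(0)x_i+o(e_i)$, uniformly in $s$. The last term of (2.3) is $O(e_i^3)$. This gives (2.2). ∎

Set

$$g(r)=\frac{r^2}{1-2r},\qquad 0\le r<\tfrac12,$$

so that the first inequality in (2.1) reads $\rho_{i+1}\le g(\rho_i)$. The following example, from TW, gives equality.

**Theorem 2.2**

Let $F_*(x)=x-x|x|$ on $\mathbb R$, with $\alpha=0$. Then $A_2=1$ for every $\Gamma>0$, and $e_{i+1}=g(e_i)$ whenever $e_i<1/2$. In particular, for $x_0=\Gamma$:

(a) if $\Gamma=1/3$, the iteration does not converge;

(b) if $0<q<1$ and $q/(1+2q)<\Gamma<1/2$, then $e_1>qe_0$.

Statement (b) also holds for the entire function $x-x^2$.

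**Proof**

We have $F_*'(x)=1-2|x|$, so $A_2=1$ and $x_{i+1}=-x_i|x_i|/(1-2|x_i|)$. In (a) the iterates alternate between $1/3$ and $-1/3$. In (b), $e_1/e_0=\Gamma/(1-2\Gamma)>q$. The function $x-x^2$ has the same $A_2$ and the same first step. ∎

The *optimal convergence number* $r_c$ is the supremum of those $r$ for which $A_2\Gamma<r$ guarantees convergence to $\alpha$ for all $F$ as above and all $x_0\in J$. Theorems 2.1 and 2.2 give part (i):

**Corollary 2.1**

$r_c=1/3$. ∎

**Remark 2.1**

The usual proof bounds $\|F'(x_i)^{-1}F'(\alpha)\|$ and multiplies by a bound on the Taylor remainder. Identity (2.3) rearranges that argument so that no inverse has to be estimated. In the setting of minimization, Rubbens, Bousselmi, Hendrickx and Glineur [25, Theorem 11] also show that the one-step bound can be attained at every step.

## 3. COMPLEXITY OF THE ITERATION

For $0<\varepsilon<1$, let $k$ be the first index with $e_k\le\varepsilon e_0$. If one step costs $c$, the complexity is $\mathrm{comp}=ck$.

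For $0<r\le1/3$ define $\theta(r)\ge0$ by

$$\frac1r=1+2\cosh\theta(r), \tag{3.1}$$

and put $\theta(0)=+\infty$. The function $\theta$ is continuous and strictly decreasing, and $\theta(1/3)=0$.

**Theorem 3.1**

If $0<\rho_0<1/3$, then

$$\theta(\rho_i)\ge2^i\theta(\rho_0)\quad\text{for all } i,\qquad\qquad k\le\left\lceil\lg\frac{\theta(\varepsilon\rho_0)}{\theta(\rho_0)}\right\rceil . \tag{3.2}$$

For $F_*$ both inequalities are equalities.

**Proof**

For $0<r\le1/3$,

$$\frac1{g(r)}=\Big(\frac1r-1\Big)^2-1=4\cosh^2\theta(r)-1=1+2\cosh2\theta(r).$$

Thus $\theta(g(r))=2\theta(r)$, which is also true for $r=0$. Hence $\rho_{i+1}\le g(\rho_i)$ says that $\theta(\rho_{i+1})\ge2\theta(\rho_i)$, with equality for $F_*$. The stopping condition $e_i\le\varepsilon e_0$ says that $\theta(\rho_i)\ge\theta(\varepsilon\rho_0)$. Both assertions follow. ∎

Part (ii) can now be read off, with its exact constant.

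**Corollary 3.1**

Fix $\varepsilon\in(0,1)$. For $F_*$ with $x_0=\Gamma=\frac13-\delta$,

$$k=\tfrac12\lg\frac1\delta+O(1)\qquad\text{as }\delta\to0^+. \tag{3.3}$$

No problem with the same $\rho_0$ needs more steps.

**Proof**

By (3.1), $\theta(\rho_0)^2\sim2\cosh\theta(\rho_0)-2=1/\rho_0-3\sim9\delta$, while $\theta(\varepsilon\rho_0)$ tends to the finite positive limit $\theta(\varepsilon/3)$. Substitute in (3.2). ∎

**Remark 3.1**

These two proofs replace Lemmas 3.1 and 3.2 and Theorem 3.1 of TW, which place the coefficient of $\lg(1/\delta)$ between $1/4$ and $1$.

In the variable $s=1/r-1$, the map $g$ is the Chebyshev map $s\mapsto s^2-2$, whose solution by $2\cosh$ is classical. Solving a Newton majorant in closed form is also an old idea in the Kantorovich theory, where the recurrence is a different one; see Ostrowski [73] and Gragg and Tapia [74]. We have not seen the substitution applied to the present recurrence.

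We turn to part (iii). Put $t=\max(1,\lg1/\varepsilon)$.

**Theorem 3.2**

If $\rho_0\le1/4$, then $e_i\le2^{1-2^i}e_0$ for all $i$, and hence

$$\mathrm{comp}\le c\,\lceil\lg(1+t)\rceil\qquad\text{for every }\varepsilon\in(0,1). \tag{3.4}$$

For $F_*$ with $1/4<x_0=\Gamma<1/3$, the bound (3.4) fails at $\varepsilon=1/2$.

**Proof**

By (2.1), $e_{i+1}\le2A_2e_i^2\le e_i^2/(2e_0)$. So the ratios $e_i/(2e_0)$ start at $1/2$, and each is at most the square of the one before. Therefore $e_i\le2^{1-2^i}e_0$, which is at most $\varepsilon e_0$ once $2^i\ge1+t$.

For $\varepsilon=1/2$, (3.4) allows a single step, whereas Theorem 2.2(b) with $q=1/2$ gives $e_1>e_0/2$. ∎

The *optimal complexity number* $r_g$ is the supremum of those $r$ for which $A_2\Gamma\le r$ guarantees convergence and (3.4) for all $F$ as above and all $x_0\in J$.

**Corollary 3.2**

$r_g=1/4$. ∎

This completes the proof of (i)–(iii).

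**Remark 3.2**

TW write (3.4) without the ceiling. In their upper bound, $t$ is computed from the reduction $e_k/e_0$ actually achieved. That form also follows from Theorem 3.2, since $e_k\le2^{1-2^k}e_0$ means $k\le\lg(1+\lg(e_0/e_k))$. Their optimality argument uses the prescribed tolerance $1/2$, as ours does, and there the ceiling has no effect.

We include the ceiling so that both halves refer to one criterion. It cannot be omitted when $\varepsilon$ is prescribed: for $F_*$ with $x_0=\varepsilon=1/4$ we have $k=2>\lg3$. The squaring argument in the proof is standard; see, for instance, Ferreira [11, Remark 2 of the arXiv version].

The function $F_*$ has no second derivative at its zero. Conjecture 3.2 of TW asks for a twice-differentiable problem whose complexity tends to infinity as $A_2\Gamma\to1/3^-$. It does not prescribe the space or the norm. On the line, the worst case needs opposite curvatures on the two sides of the zero. We avoid this conflict by letting the iterates visit three coordinate axes in turn.

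**Theorem 3.3**

On $\mathbb R^3$ with the $\ell^1$ norm, let

$$P(u,v,w)=(u+w^2-2wu,\;\; v+u^2-2uv,\;\; w+v^2-2vw).$$

Then $\alpha=0$ is a simple zero and $A_2=1$ for every $\Gamma>0$. If $x_0=(\Gamma,0,0)$ with $0<\Gamma<1/3$, then $e_{i+1}=g(e_i)$ for all $i$. Consequently equality holds in (3.2), and (3.3) holds for fixed $\varepsilon$ and $\Gamma=\frac13-\delta$.

**Proof**

At $x=(u,v,w)$ we have $P'(x)=I+2M(x)$, where

$$M(x)=\begin{pmatrix}-w&0&w-u\\ u-v&-u&0\\ 0&v-w&-v\end{pmatrix}.$$

The operator norm of $M(x)$ is the largest $\ell^1$ norm of a column. This is at most $\|x\|$, with equality at $(1,0,0)$. Since $M$ is linear in $x$, it follows that $A_2=1$.

Let $x=(r,0,0)$ with $0<r<1/3$. Its Newton successor $y$ is the unique solution of

$$P'(x)y=P'(x)x-P(x)=(0,r^2,0).$$

The second column of $P'(x)$ is $(0,1-2r,0)$, so $y=(0,g(r),0)$, and $0<g(r)<r$. Since $P$ commutes with cyclic shifts of the coordinates, the same computation applies at every step. The errors are therefore those of $F_*$ started at $\Gamma$. ∎
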